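\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\def\bbeta{{\boldsymbol\beta}}
\def\btheta{{\boldsymbol\theta}}
\def\bvt{{\boldsymbol\vartheta}}
\def\bdelta{{\boldsymbol\delta}}
\def\bmu{{\boldsymbol\mu}}
\def\bnu{{\boldsymbol\nu}}
\def\bPi{{\boldsymbol\Pi}}
\def\bDelta{{\boldsymbol\Delta}}
\def\ba{{\mathbf a}}
\def\bb{{\mathbf b}}
\def\bg{{\mathbf g}}
\def\bq{{\mathbf q}}
\def\bv{{\mathbf v}}
\def\bx{{\mathbf x}}
\def\by{{\mathbf y}}
\def\bz{{\mathbf z}}
\def\bF{{\mathbf F}}
\def\bI{{\mathbf I}}
\def\bJ{{\mathbf J}}
\def\bP{{\mathbf P}}
\def\bQ{{\mathbf Q}}
\def\bR{{\mathbf R}}
\def\bT{{\mathbf T}}
\def\bU{{\mathbf U}}
\def\bV{{\mathbf V}}
\def\bX{{\mathbf X}}
\def\cB{{\mathcal B}}
\def\cF{{\mathcal F}}
\def\cN{{\mathcal N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\MCPE}{MCPE}
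\DeclareMathOperator{\MSE}{MSE}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}

\title{\bf Second-order prediction error under a nested error model with
log transformation: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} Small area means of skewed variables are often predicted
from a nested error model for their logarithms. Mart\'{\i}n and Molina
(2014) gave a second-order approximation to the mean crossed product errors
of the empirical best predictors, with variance components fitted by maximum
likelihood or restricted maximum likelihood. A short, self-contained proof
of that approximation is presented here. It uses only the first derivatives
of the likelihood, applies to the global maximizer without truncation, and
improves the remainder from $o(D^{-1})$ to $O(D^{-3/2})$, where $D$ is the
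number of areas. The crossed-product terms, which take up most of the
original proof, are shown to be negligible by symmetry. Two points of the
original statement need correction. One printed constant must be replaced by
the expectation that it stands for. Moreover, if the covariates of a given
area may change with $D$, a further condition is required. Examples show
that neither correction can be omitted.
\end{quote}

\section{Introduction}

Income and similar variables are usually modelled on the log scale, although
predictions are wanted on the original scale. When the population is divided
into many areas with few observations each, the usual model for the
logarithms is the nested error model of Battese, Harter and Fuller (1988).
Inserting parameter estimates in the conditional expectation of an
unobserved value gives its empirical best (EB) predictor. The mean squared
error (MSE) of a predicted area mean is then determined by the mean crossed
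product errors (MCPEs) of pairs of EB predictors. With $D$ areas, parameter
estimation contributes to these errors at order $D^{-1}$.

For linear predictors, this contribution was found by Kackar and Harville
(1984) and Prasad and Rao (1990). Das, Jiang and Rao (2004) treated maximum
likelihood (ML) and restricted ML (REML) fitting rigorously. Slud and Maiti
(2006) studied the log transformation under an area-level model, and Molina
(2009) studied exponentials of mixed effects under a unit-level model. For
individual values, the approximation is the main result, Theorem 6, of
Mart\'{\i}n and Molina (2014), hereafter MM. Their proof expands the
estimated variance components to second order, which involves third
derivatives of the likelihood. It then evaluates expectations of products of
exponentials, linear forms and quadratic forms, drawing on several lemmas
and proofs of Molina (2009). Our references to MM are to the arXiv text,
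which we have not compared with the journal version (Molina and Mart\'{\i}n,
2018).

Here we prove the theorem in three steps. First, the covariance matrix has a
bounded number of eigenspaces, and they do not depend on the parameters. In
these coordinates, one likelihood comparison locates the ML and REML
estimators and the likelihood equations linearize them. Second, one least
squares comparison bounds the moments of the EB predictor. Third, once the
target is replaced by its conditional expectation, both factors in every
product to be approximated are of order $D^{-1/2}$, so that linear terms
suffice. Deleting one area from these terms makes the expectations
factorize. No asymptotic result on variance components is imported.

The individual devices are known. Decomposing the error around the best
predictor is standard. Berg and Chandra (2014) combine it with a Taylor
linearization for the present model; see also Sugasawa and Kubokawa (2017)
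and Cho and Berg (2022). Deletion of one area appears in Jiang and Lahiri
(2001), and parity arguments in Kackar and Harville (1984). The spectral
reduction of models with two variance components goes back at least to
Olsen, Seely and Birkes (1976), and the linear form of the likelihood
equations to Anderson (1973). Bounds for weighted least squares that are
uniform in the weights were given by Stewart (1989) and Jiang (2000). Our
contribution is a complete elementary argument built from these ideas,
including the event on which the estimators are far from the true values.

The argument also brings out two defects in the statement of MM. The closed
form printed for their constant $E^*_{dij}$ differs from the expectation
that their proof produces, and the theorem is false with the printed value.
With the correct value it is true, but the crossed-product terms that MM
describe as non-negligible are negligible. In addition, the theorem holds
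under the assumptions of MM when areas are added to a fixed sequence, but
not for every triangular array of designs. We give conditions that cover
arrays as well. Estimation of the MSE is not considered.

Sections \ref{secModel} and \ref{secFit} set out the predictors and the
fitting methods. Section \ref{secFirst} gives the exact MCPE for known
variance components, and Section \ref{secSecond} states the main theorem.
The two corrections are the subject of Section \ref{secScope}. Proofs are
collected in the Appendix.

\section{Model and predictors}\label{secModel}

Area $d$ has $N_d$ units. A fixed subset $s_d$ of $n_d\geq1$ of them is
observed, $\bar s_d$ is its complement, and $n=\sum_{d=1}^Dn_d$. The
variable of interest is $w_{di}=\exp(y_{di})$, where
\begin{equation}\label{model}
y_{di}=\bx_{di}'\bbeta+u_d+e_{di},\qquad
u_d\sim\cN(0,\sigma_u^2),\quad e_{di}\sim\cN(0,\sigma_e^2),
\end{equation}
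and all the $u_d$ and $e_{di}$ are independent. The true parameters
$\bbeta\in\mathbb R^p$ and $\btheta=(\sigma_u^2,\sigma_e^2)'$ are fixed,
with $\btheta$ interior to $\Theta=[0,\infty)\times(0,\infty)$. Generic
values are written $\bb$ and $\bvt=(\vartheta_1,\vartheta_2)'$. A function
of the parameters shown without argument is evaluated at the true values.

Let $\by$ and $\bX$ contain the sample responses and covariates, with $\bX$
of rank $p$, and put $\bv=\by-\bX\bbeta$. The corresponding sample means in
area $d$ are $\bar y_d$, $\bar\bx_d$ and $\bar v_d$. The covariance matrix
of $\bv$ is $\bV=\sigma_u^2\bDelta_1+\sigma_e^2\bDelta_2$, where
$\bDelta_2=\bI_n$ and $\bDelta_1$ is block diagonal with an $n_d\times n_d$
block of ones for each area. Define
\[
\gamma_d=\frac{\sigma_u^2}{\sigma_u^2+\sigma_e^2/n_d},\qquad
\alpha_d=\frac{\sigma_u^2(1-\gamma_d)+\sigma_e^2}{2}
=\frac{\sigma_e^2}{2}\Bigl(1+\frac{\gamma_d}{n_d}\Bigr).
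\]
Given $\by$, the effect $u_d$ is normal with mean $\gamma_d\bar v_d$ and
variance $\sigma_u^2(1-\gamma_d)$. Hence, for $i\in\bar s_d$, the best
predictor is
\begin{equation}\label{best}
\tilde w_{di}=\tilde w_{di}(\bbeta,\btheta)=E(w_{di}\mid\by)
=\exp\{\bx_{di}'\bbeta+\gamma_d(\bar y_d-\bar\bx_d'\bbeta)+\alpha_d\}.
\end{equation}
Let $\bQ=(\bX'\bV^{-1}\bX)^{-1}$ and
$\tilde\bbeta(\btheta)=\bQ\bX'\bV^{-1}\by$. For an estimator $\hat\btheta$,
put $\hat\bbeta=\tilde\bbeta(\hat\btheta)$. The first-stage and second-stage
EB predictors are
\[
\hat w_{di}=\tilde w_{di}(\tilde\bbeta(\btheta),\btheta),\qquad
\hat w_{di}^E=\tilde w_{di}(\hat\bbeta,\hat\btheta).
\]
The area mean $\tau_d=N_d^{-1}\sum_iw_{di}$ is predicted by
$\hat\tau_d^E=N_d^{-1}(\sum_{i\in s_d}w_{di}+\sum_{i\in\bar s_d}\hat w_{di}^E)$.
We write
$\MCPE(\hat w_{di},\hat w_{dj})=E\{(\hat w_{di}-w_{di})(\hat w_{dj}-w_{dj})\}$,
and likewise for the second stage.

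\section{Fitting methods}\label{secFit}

Let $m\geq2$ be an integer bounding all the $n_d$. The eigenvalues of
$\bDelta_1$ lie in $\{0,\ldots,m\}$. Let $\bPi_k$ be the orthogonal
projection on the eigenspace of $k$, or zero if $k$ is not an eigenvalue,
and let $r_k$ be its rank. These projections are block diagonal. For
$k\geq1$, $r_k$ is the number of areas with $n_d=k$, and
$r_0=n-D=\sum_{k\geq1}(k-1)r_k$. Then
\[
\bV(\bvt)=\sum_{k=0}^m\lambda_k(\bvt)\bPi_k,\qquad
\lambda_k(\bvt)=\ba_k'\bvt,\quad\ba_k=(k,1)',
\]
and throughout $\Theta$ we have
\begin{equation}\label{order}
\lambda_0(\bvt)\leq\lambda_1(\bvt)\leq\cdots\leq\lambda_m(\bvt)
\leq m\lambda_1(\bvt).
\end{equation}

Set $\kappa=0$ for ML and $\kappa=1$ for REML. The pair
$(\hat\bbeta,\hat\btheta)$ minimizes over $\mathbb R^p\times\Theta$ the
criterion
\begin{equation}\label{crit}
\Lambda(\bb,\bvt)=\sum_{k=0}^m\Bigl\{r_k\log\lambda_k(\bvt)
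+\frac{|\bPi_k(\by-\bX\bb)|^2}{\lambda_k(\bvt)}\Bigr\}
+\kappa\log\det\{\bX'\bV^{-1}(\bvt)\bX\}.
\end{equation}
Indeed, $-\frac12\min_\bb\Lambda(\bb,\bvt)$ is the profile or the restricted
log-likelihood up to a constant; for the latter form see Harville (1974).
Any measurable choice of global minimizer is allowed.

With $\bP=\bV^{-1}-\bV^{-1}\bX\bQ\bX'\bV^{-1}$, the information matrix $\cF$
used by MM has entries
\[
\cF_{h\ell}=\tr(\bP\bDelta_h\bP\bDelta_\ell)
-\tfrac12\tr(\bV^{-1}\bDelta_h\bV^{-1}\bDelta_\ell),\qquad h,\ell=1,2.
\]
Replacing $\bP$ by $\bV^{-1}$ turns $\cF$ into
$\bJ=\frac12\sum_kr_k\lambda_k^{-2}\ba_k\ba_k'$.

\section{Uncertainty of first-stage EB predictors}\label{secFirst}

For $i,j\in\bar s_d$, put $\bx_{dij}=\bx_{di}+\bx_{dj}$,
$\bq_{di}=\bx_{di}-\gamma_d\bar\bx_d$ and
\[
E^0_{dij}=\exp(\bx_{dij}'\bbeta+2\alpha_d+2\gamma_d\sigma_u^2),\qquad
\psi_d(\bq)=\tfrac12\bq'\bQ\bq+2\gamma_d\bq'\bQ\bar\bx_d.
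\]
The following result is Theorem 3 of MM in shorter notation.

\begin{theo}\label{thFirst}
Under model \eqref{model}, for $i,j\in\bar s_d$,
\begin{equation}\label{EE}
E_{dij}:=E(\hat w_{di}\hat w_{dj})=E^0_{dij}e^{\psi_d(\bq_{di}+\bq_{dj})},
\qquad
E^*_{dij}:=E(\hat w_{di}w_{dj})=E^0_{dij}e^{\psi_d(\bq_{di})},
\end{equation}
and $\MCPE(\hat w_{di},\hat w_{dj})$ is equal to
\[
M_{1d,ij}=\exp\{\bx_{dij}'\bbeta+2\sigma_u^2+\sigma_e^2(1+1_{\{i=j\}})\}
+E_{dij}-E^*_{dij}-E^*_{dji}.
\]
\end{theo}

\section{Uncertainty of second-stage EB predictors}\label{secSecond}

We let $D\to\infty$ by adding areas, so that $n_d$ and the sample covariates
of area $d$ do not depend on $D$. Section \ref{secScope} deals with
triangular arrays. The assumptions are those of MM:
\begin{enumerate}
\item[(H1)] $p$ is fixed and $1\leq n_d\leq m$ for a fixed $m$;
\item[(H2)] the vectors $\bx_{di}$ of all population units are uniformly
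bounded;
\item[(H3)] $\liminf_{D\to\infty}D^{-1}\lambda_{\min}(\bX'\bX)>0$;
\item[(H4)] $\liminf_{D\to\infty}D^{-1}\lambda_{\min}(\cF)>0$.
\end{enumerate}
Let $\nabla$ be the gradient in $\btheta$, put
$\bmu_d=\nabla\alpha_d+2\sigma_u^2\nabla\gamma_d$, and define
\begin{gather*}
K_d=\frac{\sigma_u^2}{\gamma_d}(\nabla\gamma_d)'\cF^{-1}\nabla\gamma_d
+\bmu_d'\cF^{-1}\bmu_d,\qquad
C_d=\bmu_d'\cF^{-1}\bnu+\tr(\cF^{-1}\bR_d),\\
M_{2d,ij}=E_{dij}K_d,\qquad
M_{3d,ij}=(E_{dij}-E^*_{dij})(K_d/2+C_d).
\end{gather*}
Here $\nu_h=\tr\{(\bP-\bV^{-1})\bDelta_h\}$ for ML, $\bnu=\mathbf 0$ for
REML, and the $\bR_d$ are any uniformly bounded non-random $2\times2$
matrices.

These definitions contain those of MM, with $E^*_{dij}$ taken from
\eqref{EE}. Their vector $\boldsymbol\eta_d$ satisfies
$\boldsymbol\eta_d'\bv=\gamma_d\bar v_d$, and
$\var(\bar v_d)=\sigma_u^2/\gamma_d$, so their $K_d$ is the one above. Their
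$C_d$ corresponds to a particular $\bR_d$, the same for ML and REML. Its
entries are polynomials in $n_d^{-1}$, $\btheta$, the derivatives of
$\alpha_d$ and $\gamma_d$ of orders zero to two, and the entries of
$\cF^{-1}\Phi_1$ and $\cF^{-1}\Phi_2$. The matrices $\Phi_t$ have entries
$\tr(\bV^{-1}\bDelta_h\bV^{-1}\bDelta_\ell\bV^{-1}\bDelta_t)=O(D)$, so this
$\bR_d$ is bounded by (H1) and (H4).

\begin{theo}\label{thMain}
Let $\hat\btheta$ be the ML or the REML estimator under model \eqref{model},
and assume (H1)--(H4). Then, uniformly in $d$ and in $i,j\in\bar s_d$:
\begin{itemize}
\item[(i)] $E\{(\hat w_{di}^E-\hat w_{di})(\hat w_{dj}^E-\hat w_{dj})\}
=M_{2d,ij}+O(D^{-3/2})$;
\item[(ii)] $E\{(\hat w_{di}^E-\hat w_{di})(\hat w_{dj}-w_{dj})\}
=O(D^{-3/2})$ and $M_{3d,ij}=O(D^{-2})$;
\item[(iii)] $\MCPE(\hat w_{di}^E,\hat w_{dj}^E)
=M_{1d,ij}+M_{2d,ij}+M_{3d,ij}+M_{3d,ji}+O(D^{-3/2})$.
\end{itemize}
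\end{theo}

Parts (i), (ii) and (iii) give Theorems 4, 5 and 6 of MM respectively, with
a smaller remainder. By (ii), both $M_3$ terms can be deleted from (iii).
Summing over $i$ and $j$ yields the result for area means.

\begin{coro}
Under the conditions of Theorem \ref{thMain}, uniformly in $d$,
\[
\MSE(\hat\tau_d^E)=N_d^{-2}\sum_{i,j\in\bar s_d}(M_{1d,ij}+M_{2d,ij})
+O(D^{-3/2}).
\]
\end{coro}

\section{Scope of the approximation}\label{secScope}

In step (D) of the proof of Theorem 5 of MM, the constant $E^*_{dij}$ enters
as the Gaussian factor $E(\hat w_{di}w_{dj})$, which is our definition. The
closed form in their equation (17) is instead
\[
E^\dagger_{dij}=\exp\{\alpha_d+\bx_{dij}'\bbeta+\sigma_e^2
+\sigma_u^2(3+\gamma_d)+O(D^{-1})\},
\]
where $O(D^{-1})$ stands for bilinear forms in $\bQ$. The difference affects
the approximation at order $D^{-1}$.

\begin{prop}\label{prPrint}
Let $p=1$, $x_{di}=1$ and $n_d=2$. If $E^\dagger_{dij}$ replaces $E^*_{dij}$
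in the $M_3$ terms, then Theorem \ref{thMain}(iii) fails for at least one of
ML and REML, even with remainder $o(D^{-1})$.
\end{prop}

The second point concerns the rare samples for which $\hat\btheta$ is far
from $\btheta$. Step (C) of the same proof in MM bounds $\hat w_{di}^E$ on
these samples by a supremum over a neighborhood of $\btheta$, which need not
contain $\hat\btheta$. Lemma \ref{leMom} below supplies a valid bound. For
triangular arrays, the situation is as follows.

\begin{prop}\label{prArray}
Assume (H1)--(H4), but allow the design of each area to depend on $D$.
\begin{itemize}
\item[(i)] Theorem \ref{thMain} holds if the nonzero eigenvalues of the
within-area matrix $\bX'\bPi_0\bX$ are bounded away from zero.
\item[(ii)] It holds with no further condition on the design if \eqref{crit}
is minimized subject to $\vartheta_1\leq D\vartheta_2$.
\item[(iii)] There is an array for which unconstrained ML gives
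$\MSE(\hat w_{di}^E)\to\infty$, although all the terms of the approximation
are bounded.
\end{itemize}
\end{prop}

\section*{APPENDIX: PROOFS}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm
and $\succeq$ for the order of symmetric matrices. In asymptotic statements
$D$ is sufficiently large. The positive constants $c$ and $C$, and those
implied by $O(\cdot)$, do not depend on $D$, $d$, $i$, $j$ or the responses.
A hat on $\lambda_k$, $\bV$, $\bQ$, $\gamma_d$ or $\alpha_d$ means
evaluation at $\hat\btheta$. We put
\[
\bU=\tilde\bbeta(\btheta)-\bbeta=\bQ\bX'\bV^{-1}\bv\sim\cN(\mathbf 0,\bQ),
\qquad\text{so that}\quad
\hat w_{di}=\tilde w_{di}\exp(\bq_{di}'\bU).
\]

\subsection*{PROOF OF THEOREM \protect\ref{thFirst}}

The pair $(\bar v_d,\bU)$ is centered normal, with
$\var(\bar v_d)=\sigma_u^2/\gamma_d$ and $\cov(\bU,\bar v_d)=\bQ\bar\bx_d$.
The product $\tilde w_{di}\tilde w_{dj}$ is a constant multiple of
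$\exp(2\gamma_d\bar v_d)$ and has mean $E^0_{dij}$. Completing the square
gives, for any $\varphi$ of at most exponential growth,
\begin{equation}\label{tilt}
E\{\tilde w_{di}\tilde w_{dj}\,\varphi(\bar v_d,\bU)\}
=E^0_{dij}\,E\{\varphi(\bar v_d+2\sigma_u^2,\ \bU+2\gamma_d\bQ\bar\bx_d)\}.
\end{equation}
For $\varphi=\exp(\bq'\bU)$ the right-hand side is
$E^0_{dij}e^{\psi_d(\bq)}$. This proves \eqref{EE}, because
$E(\hat w_{di}w_{dj})=E(\hat w_{di}\tilde w_{dj})$ by \eqref{best}. Now
expand the product in the MCPE. The first term of $M_{1d,ij}$ is the
lognormal mean $E(w_{di}w_{dj})$.\hfill$\Box$

\bigskip
Three lemmas lead to Theorem \ref{thMain}. Let $\bz_k$ be the orthogonal
projection of $\bv$ on the column space of $\bPi_k\bX$, and define
\[
\bz=\sum_k\bz_k,\qquad \xi_k=|\bPi_k\bv|^2-r_k\lambda_k,\qquad
W=1+|\bz|+D^{-1/2}\sum_k|\xi_k|.
\]
The vector $\bz$ is centered normal, lies in a space of dimension at most
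$(m+1)p$, and has covariance of norm at most $\lambda_m$. The
$\xi_k/\lambda_k$ are independent centered chi-squared variables with
$r_k\leq mD$ degrees of freedom. Thus every moment of $W$ is bounded, and
\begin{equation}\label{bad}
\cB=\{W\leq D^{1/4}\}\quad\text{satisfies}\quad
P(\cB^c)\leq D^{-4}E(W^{16})=O(D^{-4}).
\end{equation}
By Pythagoras' theorem, for every $\bdelta\in\mathbb R^p$,
\begin{equation}\label{pyth}
|\bPi_k(\bv-\bX\bdelta)|^2
=r_k\lambda_k+\xi_k-|\bz_k|^2+|\bPi_k(\bz-\bX\bdelta)|^2 .
\end{equation}

\begin{lemm}\label{leOrd}
Under (H1)--(H4), $\|\bX\|=O(D^{1/2})$, the matrices $\bQ$, $\cF^{-1}$ and
$\bJ^{-1}$ are $O(D^{-1})$, $\bJ^{-1}-\cF^{-1}=O(D^{-2})$, $\bnu=O(1)$ and
$r_0\geq cD$. Almost surely, \eqref{crit} has a minimizer.
\end{lemm}

\subsection*{PROOF OF LEMMA \protect\ref{leOrd}}

The bounds on $\bX$ and $\bQ$ follow from (H1)--(H3) and
$\bV^{-1}\succeq\bI_n/\lambda_m$. The matrix $\bV^{-1}-\bP$ has rank $p$ and
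norm at most $1/\lambda_0$. Hence $\bnu$ and $\cF-\bJ$ are bounded, and (H4)
gives the claims on the inverses. It also gives
\[
cD\leq(1,-1)\,\bJ\,(1,-1)'
=\sum_k\frac{r_k(k-1)^2}{2\lambda_k^2}\leq\frac{m\,r_0}{2\lambda_0^2}.
\]
In particular $r_0>p$, so $S=|\bPi_0\bv-\bz_0|^2>0$ almost surely. By
\eqref{order} and \eqref{pyth}, up to an additive term free of the
parameters, $\Lambda(\bb,\bvt)$ is at least
$S/\lambda_0(\bvt)+r_0\log\lambda_0(\bvt)+(D-\kappa p)\log\lambda_m(\bvt)$.
This tends to infinity when $\lambda_0(\bvt)\to0$ or
$\lambda_m(\bvt)\to\infty$. The continuous function
$\Lambda(\tilde\bbeta(\bvt),\bvt)$ therefore attains its minimum on
$\Theta$.\hfill$\Box$

\bigskip
The linear approximation to $\hat\btheta-\btheta$ will be
$\bT=\frac12\bJ^{-1}\sum_k\lambda_k^{-2}\xi_k\ba_k$. It satisfies
$|\bT|\leq CD^{-1/2}W$. Since $\var(\xi_k)=2r_k\lambda_k^2$, its covariance
matrix is $\bJ^{-1}$.

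\begin{lemm}\label{leLin}
Under (H1)--(H4), on $\cB$ we have
$|\hat\bbeta-\bbeta|+|\hat\btheta-\btheta|\leq CD^{-1/2}W$ and
\[
\hat\bbeta-\bbeta=\bU+O(W^2/D),\qquad\hat\btheta-\btheta=\bT+O(W^2/D).
\]
\end{lemm}

\subsection*{PROOF OF LEMMA \protect\ref{leLin}}

We work on $\cB$. Put $t_k=\lambda_k/\hat\lambda_k$ and
$f(t)=t-1-\log t\geq0$. In the inequality
$\Lambda(\hat\bbeta,\hat\btheta)\leq\Lambda(\bbeta,\btheta)$, bound the
left-hand side from below by dropping the last term of \eqref{pyth} and
using $\hat\bV^{-1}\succeq(\min_kt_k)\bV^{-1}$. This gives
\begin{align*}
\sum_kr_kf(t_k)
&\leq\sum_k\frac{(1-t_k)\xi_k+t_k|\bz_k|^2}{\lambda_k}+p\max_k|\log t_k|\\
&\leq CD^{3/4}\max_k(1+t_k+|\log t_k|).
\end{align*}
Choose $l\geq1$ with $r_l\geq D/m$ and let $G=f(t_0)+f(t_l)$. By
\eqref{order}, $t_k/t_l\in[m^{-2},m^2]$ for all $k\geq1$. Also
$t+|\log t|\leq C\{1+f(t)\}$ for all $t>0$. As $r_0\geq cD$, we obtain
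$cDG\leq CD^{3/4}(1+G)$, so $G=O(D^{-1/4})$. Thus $t_0$ and $t_l$ tend to 1.
Since $\hat\sigma_e^2=\hat\lambda_0$ and
$\hat\sigma_u^2=(\hat\lambda_l-\hat\lambda_0)/l$, it follows that
$\hat\btheta\to\btheta$ uniformly on $\cB$.

In particular, $\hat\btheta$ is interior, the gradient of $\Lambda$ vanishes
at $(\hat\bbeta,\hat\btheta)$, and
$\lambda_k/2\leq\hat\lambda_k\leq2\lambda_k$. The equation for $\bb$ is
\begin{equation}\label{eqb}
\Bigl(\sum_k\hat\lambda_k^{-1}\bX'\bPi_k\bX\Bigr)(\hat\bbeta-\bbeta)
=\sum_k\hat\lambda_k^{-1}\bX'\bz_k .
\end{equation}
Its matrix is $\succeq cD\bI_p$ and its right-hand side is $O(D^{1/2}W)$, so
$|\hat\bbeta-\bbeta|\leq CD^{-1/2}W$. At $\bdelta=\hat\bbeta-\bbeta$,
expression \eqref{pyth} is therefore $r_k\lambda_k+\xi_k+O(W^2)$. The
log-determinant in \eqref{crit} has gradient
$-\sum_k\hat\lambda_k^{-2}\tr(\hat\bQ\bX'\bPi_k\bX)\ba_k=O(1)$. Because
$\hat\lambda_k-\lambda_k=\ba_k'(\hat\btheta-\btheta)$, the equation for
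$\bvt$ becomes
\begin{equation}\label{eqt}
\Bigl(\sum_k\hat\lambda_k^{-2}r_k\ba_k\ba_k'\Bigr)(\hat\btheta-\btheta)
=\sum_k\hat\lambda_k^{-2}\xi_k\ba_k+O(W^2).
\end{equation}
Its matrix is $\succeq\bJ/2$ and its right-hand side is $O(D^{1/2}W)$, so
$|\hat\btheta-\btheta|\leq CD^{-1/2}W$. Consequently, replacing
$\hat\lambda_k$ by $\lambda_k$ changes each side of \eqref{eqb} and
\eqref{eqt} by $O(W^2)$. The two matrices become $\bQ^{-1}$ and $2\bJ$.
Solving, and noting that $\bX'\bz_k=\bX'\bPi_k\bv$, proves the
lemma.\hfill$\Box$

\begin{lemm}\label{leMom}
Under the conditions of Theorem \ref{thMain}, $E\{(\hat w_{di}^E)^4\}\leq C$.
\end{lemm}

\subsection*{PROOF OF LEMMA \protect\ref{leMom}}

Put $\bdelta=\hat\bbeta-\bbeta$. The function
$t\mapsto\Lambda(\hat\bbeta,t\hat\btheta)$ has zero derivative at $t=1$.
Together with the least squares property of $\hat\bbeta$, this yields
\[
n-\kappa p=(\bv-\bX\bdelta)'\hat\bV^{-1}(\bv-\bX\bdelta)
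\leq\bv'\hat\bV^{-1}\bv\leq|\bv|^2/\hat\sigma_e^2 .
\]
Hence $\hat\alpha_d\leq\hat\sigma_e^2\leq|\bv|^2/(n-p)$.

Next we bound $\bdelta$. The $p\times p$ matrix
$\bX'\bPi_0\bX=\sum_d\sum_{i\in s_d}(\bx_{di}-\bar\bx_d)(\bx_{di}-\bar\bx_d)'$
is nondecreasing in $D$. Its kernel is eventually constant, and from then on
its nonzero eigenvalues cannot decrease. They are thus bounded away from
zero, so the shortest solution of $\bPi_0\bX\bdelta_0=\bz_0$ satisfies
$|\bdelta_0|\leq C|\bz|$. By \eqref{pyth}, $\bdelta$ minimizes
$(\bz-\bX\bdelta)'\hat\bV^{-1}(\bz-\bX\bdelta)$. Compare it with
$\bdelta_0$, for which $\bPi_0(\bz-\bX\bdelta_0)=\mathbf 0$. By
\eqref{order},
\begin{equation}\label{ls}
|\bz-\bX\bdelta|^2\leq\frac{\hat\lambda_m}{\hat\lambda_1}
|\bz-\bX\bdelta_0|^2\leq CD|\bz|^2 .
\end{equation}
Now (H3) gives $|\bdelta|\leq C|\bz|$. Since $0\leq\hat\gamma_d\leq1$,
\begin{align*}
\log\hat w_{di}^E
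&=\bx_{di}'\bbeta+(\bx_{di}-\hat\gamma_d\bar\bx_d)'\bdelta
+\hat\gamma_d\bar v_d+\hat\alpha_d\\
&\leq C+C|\bz|+|\bar v_d|+|\bv|^2/(n-p).
\end{align*}
Each summand has bounded exponential moments of any fixed order $t>0$. For
the last one, this follows from
$E\exp\{t|\bv|^2/(n-p)\}\leq\{1-2t\lambda_m/(n-p)\}^{-n/2}=O(1)$. H\"older's
inequality completes the proof.\hfill$\Box$

\subsection*{PROOF OF THEOREM \protect\ref{thMain}}

Write $O_2(D^{-1})$ for a random variable whose $L^2$ norm is $O(D^{-1})$,
and let $\bg_d=\nabla\alpha_d+\bar v_d\nabla\gamma_d$. At the true values,
$\tilde w_{di}(\bb,\bvt)$ has gradients $\tilde w_{di}\bq_{di}$ in $\bb$ and
$\tilde w_{di}\bg_d$ in $\bvt$. On a small fixed ball around these values,
its second derivatives are at most $Ce^{2|\bar v_d|}$ in absolute value. By
Taylor's formula and Lemma \ref{leLin}, the variable
\[
\rho=\hat w_{di}^E-\tilde w_{di}-\tilde w_{di}(\bq_{di}'\bU+\bg_d'\bT)
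\]
satisfies $|\rho|\leq Ce^{2|\bar v_d|}W^2/D$ on $\cB$. By Lemma \ref{leMom},
$E(\rho^4)\leq C$, so \eqref{bad} gives
$E(\rho^21_{\cB^c})\leq CP^{1/2}(\cB^c)=O(D^{-2})$. Thus
$\rho=O_2(D^{-1})$. Moreover, $|e^x-1-x|\leq x^2e^{|x|}$ shows that
$\hat w_{di}-\tilde w_{di}=\tilde w_{di}\bq_{di}'\bU+O_2(D^{-1})$.

Since the $\bPi_k$ are block diagonal, $\bU$ and $\bT$ are sums over the
areas of independent centered terms. The terms of area $d$ are polynomials
of degree at most two in its $n_d$ entries of $\bv$, with coefficients
$O(D^{-1})$. Let $\bU_-$ and $\bT_-$ be the sums without these terms. Then
\begin{equation}\label{two}
\hat w_{di}-\tilde w_{di}=\tilde w_{di}\bq_{di}'\bU_-+O_2(D^{-1}),\qquad
\hat w_{di}^E-\hat w_{di}=\tilde w_{di}\bg_d'\bT_-+O_2(D^{-1}).
\end{equation}
The leading terms have $L^2$ norm $O(D^{-1/2})$. By the Cauchy--Schwarz
inequality, dropping the remainders changes the expected product of any two
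such differences by $O(D^{-3/2})$. Furthermore, $(\bU_-,\bT_-)$ is
independent of $\bar v_d$, and hence of
$(\tilde w_{di},\tilde w_{dj},\bg_d)$.

(i) We have $E(\bT_-\bT_-')=\bJ^{-1}+O(D^{-2})=\cF^{-1}+O(D^{-2})$. Up to
$O(D^{-3/2})$, the expectation in (i) is therefore
\[
E(\tilde w_{di}\tilde w_{dj}\,\bg_d'\cF^{-1}\bg_d)
=E^0_{dij}\,E\{(\bmu_d+\bar v_d\nabla\gamma_d)'\cF^{-1}
(\bmu_d+\bar v_d\nabla\gamma_d)\}=E^0_{dij}K_d,
\]
where we used \eqref{tilt}. This is $M_{2d,ij}+O(D^{-2})$, because
$K_d=O(D^{-1})$ and $E_{dij}=E^0_{dij}+O(D^{-1})$ by \eqref{EE}.

(ii) The first factor is a function of $\by$, so $w_{dj}$ can be replaced by
$\tilde w_{dj}=E(w_{dj}\mid\by)$. By \eqref{two}, the expectation is then
\[
E(\tilde w_{di}\tilde w_{dj}\bg_d')\,E(\bT_-\bU_-')\,\bq_{dj}+O(D^{-3/2}).
\]
The middle factor is zero, since $\bT_-$ is even and $\bU_-$ is odd in
$\bv$. Also, $E_{dij}-E^*_{dij}$, $K_d$ and $C_d$ are all $O(D^{-1})$ by
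\eqref{EE} and Lemma \ref{leOrd}. Hence $M_{3d,ij}=O(D^{-2})$.

(iii) Write
$\hat w_{di}^E-w_{di}=(\hat w_{di}^E-\hat w_{di})+(\hat w_{di}-w_{di})$, do
the same for $j$, and multiply. The four expectations are given by Theorem
\ref{thFirst}, (i) and (ii).\hfill$\Box$

\subsection*{PROOF OF PROPOSITION \protect\ref{prPrint}}

In this design (H1)--(H4) hold, $\bnu=-\ba_2/\lambda_2$ for ML, and
$\bJ(1,0)'=D\ba_2/\lambda_2^2$. Hence
$\bmu_d'\cF^{-1}\bnu=-\lambda_2\mu_{d1}/D+O(D^{-2})$. The first coordinate
$\mu_{d1}$ of $\bmu_d$ is a positive constant, because $\gamma_d$ and
$\alpha_d$ have positive derivatives in $\sigma_u^2$. Moreover,
\[
E^\dagger_{dij}/E_{dij}\to\exp[\{\sigma_e^2+(5-\gamma_d)\sigma_u^2\}/2]>1 .
\]
The modified approximations for ML and REML differ by
$2(E_{dij}-E^\dagger_{dij})\bmu_d'\cF^{-1}\bnu$, which is of exact order
$D^{-1}$. By Theorem \ref{thMain}, the two true MCPEs differ only by
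$O(D^{-3/2})$.\hfill$\Box$

\subsection*{PROOF OF PROPOSITION \protect\ref{prArray}}

(i) The fixed sequence of areas was used only to obtain this eigenvalue
bound, in the proof of Lemma \ref{leMom}.

(ii) The constrained set is a cone, closed in $\Theta$, which contains a
fixed neighborhood of $\btheta$ for large $D$. Lemmas \ref{leOrd} and
\ref{leLin} and the bound on $\hat\alpha_d$ are therefore unchanged. In
\eqref{ls}, compare $\bdelta$ with $\mathbf 0$ instead of $\bdelta_0$. This
gives
$|\bz-\bX\bdelta|^2\leq(\hat\lambda_m/\hat\lambda_0)|\bz|^2\leq(1+mD)|\bz|^2$,
and the rest of the proof applies.

(iii) Take $p=1$, $\beta=0$, $n_d=2$ and $\epsilon=D^{-2}$. In each area,
let the sampled units have covariates $1+\epsilon$ and $1-\epsilon$, and let
one unsampled unit $i$ have covariate 2. Then $\bJ/D$ is a fixed positive
definite matrix and (H1)--(H4) hold. Put $A_d=(y_{d1}-y_{d2})/2$ and
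\[
S_0(b)=D^{-1}\sum_d(A_d-\epsilon b)^2,\qquad
S_2(b)=D^{-1}\sum_d(\bar y_d-b)^2 .
\]
Minimizing over the two eigenvalues separately shows that
$\Lambda(b,\bvt)/D\geq2+\log\{4S_0(b)S_2(b)\}$. Equality is attained in
$\Theta$ whenever $0<S_0(b)\leq S_2(b)$.

Consider the event that $|A_d-1|\leq\epsilon^2$ and
$(-1)^d\bar y_d\in[1,2]$ for all $d$. By independence, its probability is at
least $(cD^{-4})^D$. On this event $S_2(b)\geq1/3$ for all $b$, and
$S_0(b)\geq1/5$ for $b\leq1/(2\epsilon)$. At $b=1/\epsilon$, on the other
hand, almost surely $0<S_0\leq\epsilon^4$ and $S_2\leq4\epsilon^{-2}$. There
the lower bound is attained, with $S_0S_2\leq4\epsilon^2<1/15$. Hence
$\hat\beta>1/(2\epsilon)=D^2/2$, and
\[
\log\hat w_{di}^E=(2-\hat\gamma_d)\hat\beta+\hat\gamma_d\bar y_d
+\hat\alpha_d\geq D^2/2-2 .
\]
It follows that $E(\hat w_{di}^E)\geq(cD^{-4})^De^{D^2/2-2}\to\infty$. Since
$E(w_{di})$ is constant, the MSE diverges. The terms of the approximation
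are bounded by Lemma \ref{leOrd}.\hfill$\Box$

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Anderson, T.W. (1973). Asymptotically efficient estimation of
covariance matrices with linear structure. {\it Ann. Statist.} 1, 135--141.
\item Battese, G.E., Harter, R.M. and Fuller, W.A. (1988). An
error-components model for prediction of county crop areas using survey and
satellite data. {\it J. Amer. Statist. Assoc.} 83, 28--36.
\item Berg, E. and Chandra, H. (2014). Small area prediction for a
unit-level lognormal model. {\it Comput. Statist. Data Anal.} 78, 159--175.
\item Cho, Y. and Berg, E. (2022). Alternative mean square error estimators
and confidence intervals for prediction of nonlinear small area parameters.
arXiv:2210.12221.
\item Das, K., Jiang, J. and Rao, J.N.K. (2004). Mean squared error of
empirical predictor. {\it Ann. Statist.} 32, 818--840.
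\item Harville, D.A. (1974). Bayesian inference for variance components
using only error contrasts. {\it Biometrika} 61, 383--385.
\item Jiang, J. (2000). A matrix inequality and its statistical application.
{\it Linear Algebra Appl.} 307, 131--144.
\item Jiang, J. and Lahiri, P. (2001). Empirical best prediction for small
area inference with binary data. {\it Ann. Inst. Statist. Math.} 53,
217--243.
\item Kackar, R.N. and Harville, D.A. (1984). Approximations for standard
errors of estimators of fixed and random effects in mixed linear models.
{\it J. Amer. Statist. Assoc.} 79, 853--862.
\item Mart\'{\i}n, N. and Molina, I. (2014). Best prediction under a nested
error model with log transformation. arXiv:1404.5465.
\item Molina, I. (2009). Uncertainty under a multivariate nested-error
regression model with logarithmic transformation. {\it J. Multivariate
Anal.} 100, 963--980.
\item Molina, I. and Mart\'{\i}n, N. (2018). Empirical best prediction under
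a nested error model with log transformation. {\it Ann. Statist.} 46,
1961--1993.
\item Olsen, A., Seely, J. and Birkes, D. (1976). Invariant quadratic
unbiased estimation for two variance components. {\it Ann. Statist.} 4,
878--890.
\item Prasad, N.G.N. and Rao, J.N.K. (1990). The estimation of the mean
squared error of small-area estimators. {\it J. Amer. Statist. Assoc.} 85,
163--171.
\item Slud, E.V. and Maiti, T. (2006). Mean-squared error estimation in
transformed Fay--Herriot models. {\it J. R. Statist. Soc. B} 68, 239--257.
\item Stewart, G.W. (1989). On scaled projections and pseudoinverses.
{\it Linear Algebra Appl.} 112, 189--193.
\item Sugasawa, S. and Kubokawa, T. (2017). Transforming response values in
small area prediction. {\it Comput. Statist. Data Anal.} 114, 47--60.
\end{list}

\end{document}
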